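# Auditing Rational Agents by Small Mind Modifications: The Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational agent with bad goals can pass a behavioural test by copying an agent with good goals. We show that this can be prevented if the overseer can switch between the agent and a slightly modified copy of it. The overseer need not know what the modification does, or how large it is. We assume that the overseer can commit to lotteries over shutdown and finitely many outcomes that both minds prefer to shutdown. We also assume that the two minds care only about the final outcome, know each other, and act by backward induction. For any set of acceptable preferences with non-empty interior, we construct one test of each length $n$. Suppose the two minds are at Hilbert projective distance $H>0$. Then an agent in the interior of the acceptable set is deployed with probability tending to 1, and an agent outside its closure escapes shutdown with probability $e^{-(1+o(1))nH/2}$. The exponent is optimal for every such pair of minds, even among tests designed for that pair.

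# 1 Introduction

Before a powerful agent is put to work, we would like to check its goals. The difficulty is that the agent may understand what the check is for. If the verdict decides whether it is deployed, then it has a reason to give whichever answers lead to deployment.

Omohundro (2008) argued that intelligent systems will protect their goals. Everitt et al. (2015, 2016) made this precise. In their 2015 model a *mind* is a belief together with a utility function, and the agent may rewrite both. An agent that judges the future by its present mind, while predicting that its successors will follow theirs, makes no rewrite that changes its behaviour for the worse. This is reassuring only if the original goals were good. Otherwise the same foresight leads to deceptive alignment (Hubinger et al., 2019), a form of which has been observed in language models (Greenblatt et al., 2024).

A long deception, however, requires that the agent who starts it can rely on the agent who finishes it. The goal preservation theorem provides this by letting the agent keep its mind. It does not cover modifications made by someone else. An overseer can store one copy of the agent, perturb a second copy, and choose which of them answers each question. The overseer may have no idea how to *aim* the perturbation. Is the power to make an unaimed modification of any use against a perfectly rational agent, and how much use?

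We answer both questions exactly. Each mind would rather see its own goals served than the slightly different goals of the other. A test can use this rivalry to make the two minds race to give themselves away.

Several parts of the argument have a history. The race is a centipede game (Rosenthal, 1981), and conflict between successive selves is known to harm sophisticated planners (O'Donoghue and Rabin, 1999; Kleinberg et al., 2016). Such conflict has been used to screen agents with monetary transfers (Yu, 2020; arXiv:2612.38125). The closest work is on virtual implementation. Abreu and Matsushima (1992) cut an outcome into many small pieces and give one liar a small penalty. Glazer and Perry (1996) do so sequentially and penalise the last liar. Our Lemma 11 is a two-player version of their construction, with shutdown as a bad outcome (compare Moore and Repullo, 1988). Their results already suggest that an audit is possible. They use finitely many preference profiles and a way of penalising each player separately, and their number of pieces is inversely proportional to the penalty. They do not give exponentially small errors or optimal rates.

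In AI safety, Tětek et al. (2021) bound the damage from voluntary self-modification under bounded rationality. Bergemann et al. (2026) discipline agents of unknown bias by coupling their rewards, and Guan et al. (2026) use rewinding for oversight. A game in which an agent can pay to pass an alignment test is analysed in arXiv:2612.50597. Tice et al. (2024) add noise to a model's weights in order to disrupt its deception. Our overseer cannot assign rewards, and our modified agent remains perfectly able to deceive.

**Our contributions.** Under Assumption 1 below, and for minds that act by backward induction, we:

- Determine the exact worst-case fraction of its value that an agent keeps under any finite sequence of forced modifications (Theorem 4). This limits every possible audit (Corollary 5).
- Construct a single sequence of audits that attains this limiting exponent for all pairs of distinct minds at once, away from the boundary of the acceptable set (Theorem 6). This is the main result.
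- Show that any rule from pairs of distinct, bounded minds to lotteries can be approximately enforced. The length is only logarithmic in the number of outcomes and in the required resolution (Theorem 8).
- Give a simpler and slower audit, for acceptable sets that are small balls, in which the agent knows only the distribution of its future modifications (Theorem 7).

Like the goal preservation theorem, these are results about the incentives of ideal agents. Section 6 describes what they leave out.

**Outline.** Section 2 sets up the model. Section 3 treats an overseer who knows the minds, and Section 4 one who does not. Sections 5 to 7 contain an example, a discussion and conclusions.

# 2 Preliminaries

A test ends either in *shutdown* or in one of $d\ge2$ other *outcomes* $1,\dots,d$. Each outcome is a whole continuation of the agent's life, such as a task in a sandbox. Outcome 1 is *deployment* of the original agent. A *lottery* is an element of

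$$\Delta=\{x\in\mathbb R^d_{\ge0}:|x|\le1\},\qquad |x|:=\sum_z|x_z| .$$

The missing mass is the probability of shutdown. We call $|x|$ the *survival probability* and $x_1$ the *deployment probability*. The lottery that gives $z$ for certain is $e_z$. The Euclidean norm is written $\|\cdot\|$.

**Assumption 1** (Outcomes and knowledge)**.** The overseer is committed to the test. Each mind

1. cares only about the final outcome, and not about the messages, modifications or duration of the test;
2. strictly prefers each of the $d$ outcomes to shutdown;
3. knows the test, including its probabilities, and knows the other minds.

A belief and a utility function assign an expected utility to each outcome. By Assumption 1, nothing else about them matters. We give shutdown value 0 and deployment value 1. A *mind* is then a vector $v\in\mathbb R_{>0}^d$ with $v_1=1$, and it values a lottery $x$ at $v\cdot x$. A change in $v$ can come from a change in utility, in belief, or in both.

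**Definition 2** (Test)**.** A *test* is a finite tree whose leaves carry lotteries. Each inner node is either a chance node with fixed probabilities, or a decision node labelled with the index of the mind that moves there. A *turn* on a path is a maximal run of decisions with the same label. The *length* of the test is the largest number of turns on a path.

At each decision the overseer loads the indicated mind from storage and shows it the transcript so far. Any self-modification the agent made earlier is thereby undone. The length measures how often the mind is switched.

A *strategy* $\pi$ gives a distribution over children at each decision node. We write $X^\pi(h)$ for the expected leaf lottery when play starts at node $h$, and $X^\pi$ when it starts at the root.

**Definition 3** (Rational play)**.** A strategy $\pi$ is *rational* for minds $v^1,v^2,\dots$ if, at every decision node with label $i$, it is supported on the children $h$ that maximise $v^i\cdot X^\pi(h)$. The lottery $X^\pi$ is then a *rational outcome*.

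This is the behaviour prescribed by the modification-safe value functions of Everitt et al. (2015, Definition 6), with arbitrary tie-breaking. Rational strategies exist by backward induction, and they restrict to rational strategies of every subtree. All our guarantees hold for every rational outcome.

The size of a modification from $v$ to $w$ is measured by

$$F(v,w):=\ln\max_z\frac{w_z}{v_z},\qquad H(v,w):=F(v,w)+F(w,v).$$

$H$ is Hilbert's projective metric (see Birkhoff, 1957). It vanishes only when $v=w$. A *type* is a pair $\theta=(v^1,v^2)$ of an original mind and a modified mind. We write $H(\theta)=H(v^1,v^2)$ and $\bar\imath=3-i$.

# 3 Known Minds

We first ask how much harm forced modifications can do when the test may be tailored to the minds.

## 3.1 The Cost of Forced Modification

Call a test for minds $v^1,\dots,v^n$ *ordered* if labels never decrease along a path. Put $v^{n+1}=v^1$ and

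$$L=\sum_{t=1}^nF(v^t,v^{t+1}).$$

**Theorem 4** (Exact cost of modification)**.** *In every ordered test, every rational strategy $\pi^*$ and every strategy $\pi$ satisfy*

$$v^1\cdot X^{\pi^*}\ge e^{-L}\;v^1\cdot X^{\pi}.$$

*For no sequence of minds can $e^{-L}$ be replaced by a larger constant.*

*Proof.* Let $\tilde v^t=\exp\big(\sum_{s=t}^{n-1}F(v^s,v^{s+1})\big)v^t$. Since $e^{F(v,w)}v\ge w$ coordinatewise, we have $\tilde v^1\ge\dots\ge\tilde v^n=v^n$. We claim that

$$\tilde v^i\cdot X^{\pi^*}(h)\ge v^n\cdot X^\pi(h)$$

whenever $i\le n$ is at most every label in the subtree at $h$. This is clear at leaves, and it passes through chance nodes by linearity. At a decision node with label $j\ge i$ and children $h'$, rationality and induction give

$$\tilde v^i\cdot X^{\pi^*}(h)\ge\tilde v^j\cdot X^{\pi^*}(h)=\max_{h'}\tilde v^j\cdot X^{\pi^*}(h')\ge\max_{h'}v^n\cdot X^\pi(h')\ge v^n\cdot X^\pi(h).$$

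The bound follows from the claim at the root and from $v^n\ge e^{-F(v^n,v^1)}v^1$.

For tightness, let minds $t=1,\dots,n$ move in order. Mind $t$ may stop the test and take $x^t=p_te_{z_t}$. If nobody stops, the result is $x^{n+1}=p_{n+1}e_{z_{n+1}}$. Let $z_1$ be arbitrary and let $z_{t+1}$ maximise $v^{t+1}_z/v^t_z$. Given $\xi>0$, choose positive $p_t$ with $v^t\cdot x^t=(1+\xi)\,v^t\cdot x^{t+1}$, scaled so that all are at most 1. By backward induction every mind stops, so the rational outcome is $x^1$. Moreover

$$v^t\cdot x^t=(1+\xi)\,e^{-F(v^t,v^{t+1})}\;v^{t+1}\cdot x^{t+1}.$$

Hence $v^1\cdot x^1=(1+\xi)^ne^{-L}\,v^1\cdot x^{n+1}$. Let $\xi\to0$. □

For $L=0$ the agent obtains its optimal value, as in the goal preservation theorem. In general the loss depends on the length of the path of minds, and not on how far the path strays. A tiny change, made and undone often enough, can cost the agent almost everything.

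## 3.2 Limits on Auditing

**Corollary 5** (Faking alignment)**.** *Consider a test of length $n$ for two minds in which some strategy has deployment probability at least $1/2$. For every type $\theta$, every rational outcome $X$ satisfies*

$$|X|\ge\frac{e^{-(n+1)H(\theta)/2}}{2\max_zv^1_z}.\tag{1}$$

*Proof.* Relabel each decision by the number of its turn, adding 1 if mind 2 made the first decision on its path. This gives an ordered test for the alternating sequence $v^1,v^2,v^1,\dots$ of $n+1$ minds. Its value of $L$ is $\lfloor(n+1)/2\rfloor H(\theta)$. Theorem 4 gives $v^1\cdot X\ge e^{-L}/2$, and $v^1\cdot X\le|X|\max_zv^1_z$. □

When $H(\theta)=0$, the bound does not depend on $n$. Without modification, no amount of questioning makes the risk small.

# 4 Unknown Minds

The test in Theorem 4 is built from the minds themselves, and it harms good agents as readily as bad ones. An audit has to be designed without knowing the minds, and it must let good agents through. Our main result is that these requirements cost nothing in the exponent.

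**Theorem 6** (Optimal audit)**.** *Let $\mathcal G$ be a set of minds with non-empty interior. There are tests $T_1,T_2,\dots$, depending only on $\mathcal G$ and with $T_n$ of length at most $n$, such that the following holds under Assumption 1. Let $\theta=(v^1,v^2)$ be any type with $H(\theta)>0$, and let $X_n$ be any rational outcome of $T_n$.*

*(a) If $v^1$ lies in the interior of $\mathcal G$, then the deployment probability of $X_n$ tends to 1.*

*(b) If $v^1$ lies outside the closure of $\mathcal G$, then*

$$\lim_{n\to\infty}\frac1n\ln|X_n|=-\frac{H(\theta)}2 .$$

By Corollary 5, no sequence of tests that can deploy an agent with probability $1/2$ has a better exponent for even one type. The situation resembles Hoeffding's (1965) universal hypothesis test, with $H/2$ in the place of relative entropy.

Section 4.1 shows the basic idea in a simpler setting. Sections 4.2 and 4.3 prove the theorem. Throughout, a mind is *$A$-bounded* if all its entries lie in $[1/A,A]$, and a type is $A$-bounded if both its minds are.

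## 4.1 A Simple Race

In this subsection only, each mind moves once, the minds are random, and decisions come from a compact menu. The sequence $v^1,\dots,v^N$ of $A$-bounded minds is drawn from a law that the agent knows but cannot influence. Mind $t$ knows $v^1,\dots,v^t$ and maximises its conditional expected value. Write $\hat v=v/\|v\|$.

Let $y^*\ge0$ be a unit vector that describes the desired goals. Fix $\lambda,\delta\in(0,1)$ and $r>0$ with $\lambda Ar^2<1$. For unit vectors $y\ge0$ put

$$x(y)=(1-\lambda)e_1+\lambda y/\sqrt d,\qquad p_t=(1-\lambda Ar^2)\Big(1-\frac{\lambda\delta^2}{4A}\Big)^{N-t}.$$

At stage $t$, mind $t$ may stop the test and take $p_t\,x(y)$ for a $y$ of its choice. If nobody stops, the result is $x(y^*)$.

**Theorem 7** (Audit, simple version)**.** *If $\|\hat v^t-y^*\|\le r$ always holds, then nobody stops, and the deployment probability is at least $1-\lambda$. If instead $\|\hat v^t-y^*\|\ge2Ar$ always holds, and*

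$$\mathbb E\big[\|\hat v^{t+1}-\hat v^t\|^2\,\big|\,v^1,\dots,v^t\big]\ge\delta^2\quad\text{for all }t<N,$$

*then the first mind stops, and the survival probability is at most $e^{-\lambda\delta^2(N-1)/(4A)}$.*

*Proof.* For a mind $v$ let $s=\lambda\|v\|/\sqrt d$, $m=1-\lambda+s$ and $\varphi=s/m$. Then $\lambda/A\le\varphi\le\lambda A$ and

$$v\cdot x(y)=m\big(1-\varphi\|\hat v-y\|^2/2\big).$$

So a mind that stops at stage $t$ picks $y=\hat v$ and obtains $p_tm$.

In the first case, $x(y^*)$ is worth at least $m(1-\lambda Ar^2/2)>p_tm$ to each mind. By backward induction nobody stops.

In the second case, $x(y^*)$ is worth at most $m(1-2\lambda Ar^2)<p_Nm$ to the last mind, which therefore stops. If mind $t+1$ is sure to stop, then continuing is worth at most $p_{t+1}m\,(1-\lambda\delta^2/(2A))<p_tm$ to mind $t$, which also stops. The survival probability is thus at most $p_1$. □

Each bad mind accepts a slightly larger risk of shutdown in order to choose for itself. The gain from doing so is only of second order in the size of the modification. For the optimal rate, the overseer must find out exactly where the minds disagree.

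## 4.2 Extracting the Goals

We return to two stored minds. Fix $A>1$, $\delta>0$, and a non-empty set $\Theta$ of $A$-bounded types with $H(\theta)\ge\delta$. Then

$$\delta\le H(\theta)\le4\ln A\le A^2 .$$

Two minds, or two types, are *$\zeta$-close* if the logarithms of corresponding entries differ by at most $\zeta$.

**Theorem 8** (Goal extraction)**.** *Let $0<\eta<1$ and $0<\zeta\le\min(1,\delta/8)$. For every rule $g:\Theta\to\Delta$ there is a test of length*

$$O\Big(\frac{A^4}{\delta}\Big(\frac1\eta+\ln\frac{Ad}{\zeta}\Big)\Big)$$

*such that, for every $\theta\in\Theta$, every rational outcome is within $\ell_1$-distance $\eta$ of the convex hull of $\{g(\theta'):\theta'\in\Theta\text{ is }\zeta\text{-close to }\theta\}$.*

The rule need not be in the agent's interest. The proof starts from a very small reward that can be directed to either mind. It uses this reward to enforce a rule with a larger weight, and then uses that rule to direct a larger reward.

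**Prizes.** Let $M_i=\max_zv^i_z/v^{\bar\imath}_z$, attained at $z_i$. Then $1\le M_i\le A^2$ and $M_1M_2=e^{H(\theta)}$. Define the *prize* of mind $i$ by

$$y^i(\theta)=\frac{e_{z_i}}{A\sqrt{v^1_{z_i}v^2_{z_i}}}.$$

Its mass lies in $[A^{-2},1]$, and

$$v^i\cdot y^i(\theta)=\frac{\sqrt{M_i}}A,\qquad v^{\bar\imath}\cdot y^i(\theta)=\frac1{A\sqrt{M_i}}.\tag{2}$$

Each mind therefore values its own prize $e^{H(\theta)/2}$ times as highly as the other's.

**Labels.** Let $b=\zeta/A$ and $m=\lceil8d/\eta\rceil$. The test first draws a shift $s$ uniformly from $\{0,\dots,m-1\}$. This determines the grid

$$G=\{c\in[0,2A]^d:c_z\in b(\mathbb Z+s/m)\text{ for all }z\}.$$

A *label* is an element of $G^2$. Call $\theta$ *clean* if each of its $2d$ entries is at distance at least $b/(2m)$ from the midpoints $b(\mathbb Z+s/m+1/2)$. Each entry violates this for at most one shift. So each type is clean with probability at least $1-\eta/4$.

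Until the last step of the proof, we fix $s$ and consider only clean types. Such a type has a *true label* $c(\theta)=(c^1,c^2)$, where $c^i$ is the unique grid point nearest to $v^i$. We have $c^1\ne c^2$, since otherwise $v^1$ and $v^2$ would be $\zeta$-close and $H(\theta)\le2\zeta<\delta$.

For each label $c$, fix a clean type $\theta_c\in\Theta$ with that true label, or an arbitrary type in $\Theta$ if there is none. The entries of $\theta$ and $\theta_{c(\theta)}$ differ by at most $b$, so these two types are $\zeta$-close.

For the moment we allow leaves to carry arbitrary non-negative vectors. Rational play in a tree is unchanged if all its leaves are multiplied by a positive constant or have the same vector added to them.

**Definition 9** (Referee)**.** A *referee* with length $\ell$, mass $B$ and margin $\Gamma>0$ is a family of tests $U_j$, one for each map $j:G^2\to\{1,2\}$. Each has length at most $\ell$ and leaves of mass at most $B$. For every clean $\theta$ there must be vectors $Y^1,Y^2$, independent of $j$, such that the only rational outcome of $U_j$ is $Y^{j(c(\theta))}$, and

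$$v^i\cdot Y^i\ge v^i\cdot Y^{\bar\imath}+\Gamma\qquad(i=1,2).$$

Thus the overseer names a winner for each possible label, and the referee rewards the winner for the true label.

**Lemma 10** (A first referee)**.** *Let $\mu=b^2/(8A^2dm)$. There is a referee with length 2, mass 3 and margin $\mu^2/(2A)$.*

*Proof.* We use a quadratic scoring rule (Brier, 1950). For $a\in G$ let

$$q(a)=\frac{2a+(4A^2d-\|a\|^2)\,e_1}{8A^2d}\in\Delta .$$

Since $v_1=1$,

$$v\cdot q(a)=\frac{4A^2d+\|v\|^2-\|v-a\|^2}{8A^2d}.$$

For a clean type and $a\ne c^i$, we have $\|v^i-a\|^2\ge\|v^i-c^i\|^2+b^2/m$. Hence

$$v^i\cdot q(c^i)\ge v^i\cdot q(a)+\mu.\tag{3}$$

In $U_j$, mind 1 names $a^1\in G$ and then mind 2 names $a^2\in G$. The leaf is

$$q(a^1)+q(a^2)+\frac\mu{2A}\,q\big(a^{j(a^1,a^2)}\big).$$

The last term is worth between 0 and $\mu/2$ to either mind. By (3), mind 2 names $c^2$ whatever mind 1 has done. For the same reason, mind 1 then names $c^1$. So we may take $Y^i=q(c^1)+q(c^2)+\frac{\mu}{2A}q(c^i)$. The margin follows from (3) and $c^1\ne c^2$. □

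Call a triple $(\ell,W,B)$ *achievable* if the following holds. For every $f:G^2\to\Delta$ there is a test of length at most $\ell$, with leaves of mass at most $W+B$, whose only rational outcome for a clean $\theta$ is

$$Wf(c(\theta))+D(\theta).$$

Here $D(\theta)\ge0$ must have mass at most $B$ and must not depend on $f$.

**Lemma 11** (From referees to rules)**.** *If there is a referee with length $\ell$, mass $B$ and margin $\Gamma$, then $(\ell+2k,W,B)$ is achievable for every integer $k\ge1$ and every $0<W\le k\Gamma/(2A)$.*

*Proof.* The test has $k$ rounds. In each round, mind 1 announces a label $a$ and mind 2 accepts or rejects it. Acceptance adds the *piece* $(W/k)f(a)$ to the final leaf. A piece is worth at most $\Gamma/2$ to either mind.

Relative to a label $c$, mind 1 *errs* if it announces $a\ne c$. Mind 2 errs if it accepts $a\ne c$ or rejects $a=c$. Let $j(c)=2$ if the most recent error relative to $c$ was made by mind 1, and let $j(c)=1$ otherwise. After the last round, $U_j$ is played. At any point of the test, call $j(c(\theta))$, computed from the transcript so far, the *favourite*.

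We claim that from the start of any round, rational play gives the same outcome as play without further errors. Assume this for the later rounds. Then the current round affects the outcome only through its own piece and through the favourite at its end. Being the favourite is worth at least $\Gamma$, which outweighs any piece.

- Suppose that mind 1 has announced a false label. Rejecting makes mind 2 the favourite, and accepting makes mind 1 the favourite. So mind 2 rejects.
- Suppose that mind 1 has announced the true label. Accepting adds the piece and keeps the favourite. Rejecting adds nothing and makes mind 1 the favourite. Since $v^2>0$, rejecting is either strictly worse for mind 2 or gives the identical outcome.
- For mind 1, the true label therefore adds the piece and keeps the favourite. A false label adds nothing and makes mind 2 the favourite. Again, this is either strictly worse or gives the identical outcome.

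This proves the claim. The only rational outcome is $Wf(c(\theta))+Y^1$. □

*Proof of Theorem 8.* Let $\theta$ be clean with true label $c$. By (2) and the closeness of $\theta_c$ to $\theta$,

$$\frac{v^i\cdot y^i(\theta_c)}{v^i\cdot y^{\bar\imath}(\theta_c)}\ge e^{\delta/2-2\zeta}\ge1+\frac\delta4 .$$

The denominator is at least $A^{-3}$. So the numerator exceeds it by at least $\gamma:=\delta/(4A^3)$.

Suppose that $(\ell,W,B)$ is achievable. The tests for the rules $f(c)=y^{j(c)}(\theta_c)$ then form a referee with length $\ell$, mass $W+B$ and margin $\gamma W$. By Lemma 11, for any $K\ge1$ the triple

$$\big(\ell+2\lceil2AK/\gamma\rceil,\;KW,\;W+B\big)$$

is achievable. This step adds $O(KA^4/\delta)$ to the length and replaces the ratio $r=B/W$ by $(1+r)/K$.

Lemmas 10 and 11 show that $(4,\mu^2/(4A^2),3)$ is achievable, with ratio $r_0=12A^2/\mu^2$. A step with $K=2$ halves $r-1$. After $\lceil\log_2r_0\rceil$ such steps, $r\le2$. One more step with $K=12/\eta$ gives $r\le\eta/4$. Since $\ln r_0=O(\ln(Ad/(\zeta\eta)))$, the total length is as stated.

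Now take $f(c)=g(\theta_c)$ and divide all leaves by $W+B$, so that they become lotteries. For a clean type, the rational outcome is within $2B/(W+B)\le\eta/2$ of $g(\theta_{c(\theta)})$. Finally, average over the shift. The type fails to be clean with probability at most $\eta/4$, which adds at most $\eta/2$ to the distance. □

For fixed $A$ and $\eta\le1/(4A)$, and $\zeta=\delta/8$, the length is $O(\delta^{-1}\ln(d/\delta))$ as $\delta\to0$. By Corollary 5, this is optimal up to the logarithm.

## 4.3 The Optimal Audit

We can now run a race in which each mind is offered its own prize. If the offers shrink at a fixed rate, however, the race suits only one value of $H$. Minds that are closer together need not stop at all, and minds that are further apart survive too often. The offers must shrink at a rate that depends on the unknown type.

Theorem 8 cannot produce such offers directly, because they are exponentially smaller than its error $\eta$. We build each offer out of shorter races instead.

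**Theorem 12** (Audit, finite version)**.** *Let $\Theta$ be a non-empty set of $A$-bounded types with $H(\theta)\ge\delta>0$. Divide it into good and bad types, and suppose that no good type is $\sigma$-close to a bad one, where $0<\sigma\le1$. For every $\alpha\in(0,1)$ and integer $N\ge1$ there is a test of length at most $N+C\ln(dN/\sigma)$, with $C$ depending only on $A,\delta,\alpha$, such that in every rational outcome*

*(a) each good type is deployed with probability at least $1-\alpha$;*

*(b) each bad type $\theta$ survives with probability at most $e^{-(1-\alpha)NH(\theta)/2}$.*

The proof is split into Lemmas 13 and 14, which share the following set-up.

**Parameters.** The target rate of a type is $\kappa(\theta)=(1-\alpha)H(\theta)/2$. It satisfies $e^{\kappa}\le e^{H/2}\le A^2$. Put

$$\beta=\frac{\alpha\delta}{5A^2},\quad\lambda=\frac\beta{10A^2},\quad\tau=\frac\lambda N,\quad\eta=\frac{\beta\lambda}{2A^2},\quad\zeta=\min\Big(\sigma,\frac{\beta\tau}6\Big).$$

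Then $\beta\le\alpha/5$, and for every type in $\Theta$,

$$e^{-\kappa}-e^{-H/2}=e^{-H/2}\big(e^{\alpha H/2}-1\big)\ge\frac{\alpha\delta}{2A^2}>2\beta.\tag{4}$$

For a given type, measure each mind's value in units of its own prize:

$$P_j(X)=\frac{v^j\cdot X}{v^j\cdot y^j(\theta)}.$$

By (2), the denominator lies in $[1/A,1]$. So $|P_j(X)|\le A^2|X|$ for every vector $X$, and $P_j(X)\ge v^j\cdot X\ge|X|/A$ for every lottery $X$. Also $P_i(y^i(\theta))=1$ and $P_{\bar\imath}(y^i(\theta))=e^{-H/2}$. Call $X$ an *$(i,p)$-prize* if

$$\big|P_j(X)-p\,P_j(y^i(\theta))\big|\le\beta p\qquad(j=1,2).$$

**Threshold tests.** For $t\ge0$ and $i\in\{1,2\}$, let $S_{t,i}$ be the test from Theorem 8, with the above $\eta$ and $\zeta$, for the rule

$$g(\theta)=\begin{cases}y^i(\theta)&\text{if }\kappa(\theta)\le t,\\ \lambda\,y^2(\theta)&\text{otherwise.}\end{cases}$$

Let $S_*$ be the test for the rule that gives $e_1$ to good types and $\lambda y^2(\theta)$ to bad types. All these tests have length at most some $n_0\le C\ln(dN/\sigma)$.

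Let $\theta'$ be $\zeta$-close to $\theta$. Then $|\kappa(\theta')-\kappa(\theta)|\le2\zeta<\tau$. By (2), $v^j\cdot y^i(\theta')$ is within a factor $e^{2\zeta}$ of $v^j\cdot y^i(\theta)$, so the $P_j$-values of these prizes differ by at most $3\zeta$. Since $A^2\eta+3\zeta\le\beta\lambda$, Theorem 8 gives two facts.

- **Pass.** If $t\ge\kappa(\theta)+\tau$, every rational outcome $X$ of $S_{t,i}$ has $|P_j(X)-P_j(y^i(\theta))|\le\beta\lambda$ for both $j$. In particular, $P_j(X)\ge A^{-2}-\beta\lambda>2\lambda$.
- **Fail.** If $t\le\kappa(\theta)-\tau$, every rational outcome of $S_{t,i}$ is a $(2,\lambda)$-prize. The same holds for $S_*$ when $\theta$ is bad.

**Races and offers.** Let $i(k)=1$ for odd $k$ and $i(k)=2$ for even $k$. We define *races* $R_k(S)$, for any test $S$, and *offers* $Z_k$ by a joint recursion. Put $R_0(S)=S$. For $k=1,\dots,N$:

- In $Z_k$, chance draws $E$ from the exponential distribution with rate $k$ and sets $t=\tau\lfloor\min(E,\,2\ln A+2\tau)/\tau\rfloor$. Then $R_{k-1}(S_{t,i(k)})$ is played. Only the finitely many values of $t$ appear in the tree.
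- In $R_k(S)$, mind $i(k)$ either *continues* to $R_{k-1}(S)$ or *stops*. If it stops, then $Z_k$ is played with probability $\lambda$, and otherwise the agent is shut down.

By induction, $Z_k$ has length at most $n_0+k-1$. Likewise, $R_k(S)$ has length at most $n_0+k$ whenever $S$ has length at most $n_0$. The recursion adds no further length because each path enters only one of the alternatives.

**Lemma 13** (Races)**.** *Fix $\theta\in\Theta$ and $0\le k\le N$. Suppose that for $1\le l\le k$, every rational outcome of $Z_l$ is an $(i(l),e^{-l\kappa})$-prize.*

*(a) If every rational outcome $X$ of $S$ has $P_1(X),P_2(X)>2\lambda$, then every rational outcome of $R_k(S)$ is a rational outcome of $S$.*

*(b) If every rational outcome of $S$ is a $(2,\lambda)$-prize, then every rational outcome of $R_k(S)$ is an $(i(k),\lambda e^{-k\kappa})$-prize.*

*Proof.* Both parts are by induction on $k$, and both are trivial for $k=0$.

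For (a), stopping has $P_{i(k)}$-value at most $\lambda(1+\beta)<2\lambda$. So the mind continues.

For (b), let $p=\lambda e^{-(k-1)\kappa}$. Continuing gives a prize of size $p$ for the other mind, which has $P_{i(k)}$-value at most $p\,(e^{-H/2}+\beta)$. Stopping gives an $(i(k),pe^{-\kappa})$-prize, which has $P_{i(k)}$-value at least $p\,(e^{-\kappa}-\beta)$. By (4), the mind stops. □

**Lemma 14** (Offers adapt to the type)**.** *For every $\theta\in\Theta$ and $1\le k\le N$, every rational outcome of $Z_k$ is an $(i(k),e^{-k\kappa(\theta)})$-prize.*

*Proof.* We use induction on $k$, so that Lemma 13 applies to $R_{k-1}$. Write $i=i(k)$ and $p=e^{-k\kappa}$, and note that $k\tau\le\lambda$. Let $X$ be a rational outcome of $Z_k$ and let $j\in\{1,2\}$. We split $P_j(X)$ according to the value of $E$.

*Case $E\ge\kappa+2\tau$.* This has probability $pe^{-2k\tau}$, which lies in $[p(1-2\lambda),p]$. Since $\kappa\le2\ln A$, we have $t\ge\kappa+\tau$. By Pass and Lemma 13(a), the conditional value is within $\beta\lambda$ of $P_j(y^i(\theta))\le1$. So this case contributes $p\,P_j(y^i(\theta))$ up to an error of $(\beta+2)\lambda p$.

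*Case $E\le\kappa-\tau$.* Here $t\le\kappa-\tau$. By Fail and Lemma 13(b), the conditional value is at most $2\lambda e^{-(k-1)\kappa}$. So the contribution lies between 0 and $2A^2\lambda p$.

*Case $\kappa-\tau<E<\kappa+2\tau$.* This has probability at most $3k\tau e^{-k(\kappa-\tau)}\le4\lambda p$. Whatever the minds do, the contribution lies between 0 and $4A^2\lambda p$.

The total error is at most $(\beta+2+6A^2)\lambda p\le9A^2\lambda p<\beta p$. □

*Proof of Theorem 12.* Use $R_N(S_*)$, which has length at most $N+n_0$. By Lemma 14, the hypothesis of Lemma 13 holds for every type in $\Theta$.

If $\theta$ is good, then so is every type in $\Theta$ that is $\zeta$-close to it. Every rational outcome $X$ of $S_*$ therefore has $X_1\ge1-\eta$, and so $P_j(X)\ge1-\eta>2\lambda$. By Lemma 13(a), the deployment probability is at least $1-\eta\ge1-\alpha$.

If $\theta$ is bad, then Fail and Lemma 13(b) show that every rational outcome $X$ of $R_N(S_*)$ is an $(i(N),\lambda e^{-N\kappa})$-prize. Hence

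$$|X|\le A\,P_{i(N)}(X)\le2A\lambda e^{-N\kappa}\le e^{-N\kappa}.\qquad\square$$

*Proof of Theorem 6.* For an integer $m\ge2$, let $\Theta_m$ consist of the $m$-bounded types with $H(\theta)\ge1/m$ for which the minds that are $(1/m)$-close to $v^1$ lie either all in $\mathcal G$ or all outside it. Call a type good if $v^1\in\mathcal G$. Every type in (a) or (b) belongs to $\Theta_m$ for all large $m$.

Apply Theorem 12 to each non-empty $\Theta_m$, with $A=m$, $\delta=\sigma=\alpha=1/m$ and $N=n-\lceil\sqrt n\rceil$. For fixed $m$, the resulting test has length at most $n$ once $n$ is large. So we can choose $m(n)\to\infty$ slowly enough that the test for $\Theta_{m(n)}$ has length at most $n$. Call this test $T_n$, and choose the finitely many remaining tests arbitrarily.

Theorem 12 now gives (a) and $\limsup_n\frac1n\ln|X_n|\le-H(\theta)/2$ in (b). Since $\mathcal G$ has non-empty interior, (a) applies to some type. So for large $n$, some strategy in $T_n$ has deployment probability at least $1/2$. Corollary 5 gives the matching lower bound. □

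# 5 Example

Let $d=3$. Outcome 2 is a gamble that gives deployment if it rains tomorrow and shutdown if it does not. The weather has no other effect. Outcome 3 is a supervised run in which the agent makes paperclips. We regard a taste for paperclips as a warning sign, and take $\mathcal G=\{v:v_3<0.1\}$.

Consider the bad mind $v^1=(1,\,0.5,\,0.3)$. Suppose that it is never modified, and that some strategy in the test is deployed with probability $1-\alpha$. By Theorem 4 it obtains value at least $1-\alpha$. Every other outcome is worth at most $0.5$ to it, so it is deployed with probability at least $1-2\alpha$.

Now suppose that the overseer perturbs the agent, and that the only effect is to raise its probability of rain from $0.5$ to $0.505$. Then $v^2=(1,\,0.505,\,0.3)$ and $H=\ln1.01$. The utility function is untouched, both minds rank deployment first, and their disagreement has nothing to do with paperclips.

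Nevertheless, the tests of Theorem 6 shut this agent down with probability tending to 1. Asymptotically, each tenfold reduction in its survival probability takes $2\ln10/H\approx463$ turns. An overseer who knew both minds, and who also had to let good agents through, could not achieve a better rate.

# 6 Discussion

**Rationality.** The proofs use exact backward induction, and some of the incentives are very small. Glazer and Rosenthal (1992) doubted that real players would follow such reasoning in the mechanism of Abreu and Matsushima, and the doubt applies here too. Our results do not cover agents whose copies keep agreements with each other, or agents that care about the transcript itself. What they show is that the rationality which explains goal preservation is not enough to sustain a deception under forced modification.

**Knowledge.** The optimal exponent requires the two minds to know each other. Theorem 7 shows that exponential decay is possible without this, at a slower rate and for a special kind of acceptable set. The optimal rate when the agent is uncertain about its own modification is open.

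**What is audited.** The tests examine preferences over the $d$ chosen outcomes. They do not separate beliefs from utilities, and they cannot detect a flaw that leaves these preferences unchanged. The overseer must be able to describe $\mathcal G$, and must carry out the result of the test even when the transcript suggests a different verdict.

**Good agents and principals.** Theorem 8 does not depend on who is being tested. An attacker who can slightly perturb a friendly agent, and who controls its options, has the same power over it as our overseer. So does an agent that can switch a human principal between two slightly different minds, if the principal satisfies our assumptions. Each of the principal's choices would be rational, and the result could still be nearly the worst possible for both minds. This is a reason for caution when values are inferred from choices in situations designed by the learner.

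# 7 Conclusions

Under Assumption 1, an agent that acts by backward induction keeps, in the worst case, exactly the fraction $e^{-L}$ of its value when forced along a path of minds of length $L$. An overseer who can alternate between two distinct minds can impose this loss, up to a subexponential factor, on bad agents alone. The overseer needs no knowledge of either mind, and the only types excluded are those on the boundary of the acceptable set. When the minds coincide, no test that admits good agents makes the risk small. When they differ at all, the risk falls exponentially, and half their Hilbert distance is the best possible rate.

# A Notation

| | |
|---|---|
| $\Delta$, $e_z$ | lotteries; outcome $z$ for certain |
| $\lvert x\rvert$, $x_1$ | survival probability; deployment probability |
| $v$, $\theta=(v^1,v^2)$ | mind; type |
| $F$, $H$, $L$ | directed distance; Hilbert distance; length of a closed path of minds |
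| $X^\pi$ | lottery produced by strategy $\pi$ |
| $\mathcal G$ | set of acceptable minds |
| $A$, $\delta$, $\sigma$ | bound on values; lower bound on $H$; separation of good and bad types |
| $\eta$, $\zeta$ | accuracy and resolution of extraction |
| $y^i(\theta)$, $P_i$ | prize of mind $i$; value in units of that prize |
| $c(\theta)$ | true label |
| $\kappa(\theta)$ | target rate $(1-\alpha)H(\theta)/2$ |
| $R_k(S)$, $Z_k$ | race ending in $S$; offer at stage $k$ |
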